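# On the Persistence of Spurious Minima of Embedding Energies in Higher Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common remedy for bad local minima in multidimensional scaling is to optimize in a dimension $k$ larger than the dimension $\ell$ of the data. For the squared stress with complete and exact distances, it was recently proved that $k=\ell+1$ removes every spurious local minimum. We show that this fails for the other standard embedding energies. Kruskal's stress has spurious minima in dimension $\ell+1$ for every $\ell\ge2$. For the Sammon, Kamada–Kawai, UMAP and t-SNE energies, no bounded number of extra dimensions suffices: exponentially many spurious minima can persist up to dimension roughly $1.29\ell$, $1.5\ell$, $1.75\ell$ and $1.75\ell$, respectively. For symmetric SNE, spurious minima persist up to dimension $\exp(c\sqrt\ell)$. Each statement holds for an open set of data admitting an embedding of zero energy. The main construction pairs a symmetry of the data with the wrong symmetry of the embedding space, following an idea of Haridas and Murray.

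## 1 Introduction

Many methods for dimension reduction place points in $\mathbb R^k$ by minimizing a non-convex function of their pairwise distances. The most favorable input for such a method is the full list of distances of a configuration in $\mathbb R^\ell$, with $\ell\le k$. The minimal energy is then zero, and one can ask whether descent is bound to reach it.

When $k=\ell$ the answer is often no, since a point may be caught on the wrong side of the others. Extra coordinates should give it room to move around them. For the *squared stress* this intuition is now a theorem. Criscitiello et al. (2025) conjectured that $k=\ell+1$ always suffices, Criscitiello (2026) proved that $k=2(\ell+1)$ does, and Yan and Zhao (2026) proved the conjecture.

Most embedding software minimizes other energies, such as those of Kruskal, Sammon and Kamada–Kawai, or a neighbor embedding loss. This paper considers whether one extra dimension, or any bounded number of them, also removes the spurious minima of these energies. Our results are governed by the rate at which the sensitivity of the energy decays with distance. The work is organized as follows.

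1. In Section 2 we describe a family of energies containing all of these examples, and attach to each a *stiffness* $W(v)$, its curvature at squared distance $v$.

2. In Section 3 we show that adding many anchor points to the data turns a constrained local minimum into an unconstrained one. This reduces much of the problem to a quartic energy on a product of spheres.

3. In Section 4 we construct critical points from pairs of symmetries and prove that they are stable. A twisted square shows that one extra dimension is not enough for Kruskal's stress, even for planar data (Theorem 4).

4. In Section 5 we obtain the main results. If $\varrho=\inf_v W(2v)/W(v)$ is less than $1/2$, then exponentially many spurious minima persist up to dimension $(2-2\varrho-o(1))\ell$ (Theorem 6). If $W$ decays rapidly, then data of dimension $O(\log^2k)$ can have spurious minima in dimension $k$ (Theorem 8).

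These are worst-case lower bounds, and we prove no matching upper bounds. In particular, we do not decide whether two extra dimensions suffice for Kruskal's stress, which lies exactly on the borderline $\varrho=1/2$. We also do not estimate the number of anchors or the height of the energy barriers, and the minima of Section 5 may have small positive energy.

### 1.1 Related Literature

Criscitiello et al. (2025, Section 2) describe the landscape with complete distances, for the squared stress and for related costs, as a long-standing question. Trosset and Mathar (1997) studied non-global minimizers of Kruskal's stress with $k=\ell$. At the other extreme, a weighted stress on $n$ points is convex in the Gram matrix, and so has no spurious minima once $k\ge n-1$ (de Leeuw, 1993). Raising the dimension gradually was proposed as a heuristic by Fang and O'Leary (2012). Demaine et al. (2021) proved that minimizing the Kamada–Kawai energy is NP-hard for general metrics.

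For the squared stress, Song et al. (2024) and Criscitiello et al. (2025) found spurious minima with $k=\ell$, so the theorem of Yan and Zhao is sharp. We know of no earlier example of a spurious minimum with $k>\ell$ and complete, exact data for any of the named energies of Section 2.

Our starting point is the work of Haridas and Murray (2026). They obtain many critical points of the t-SNE energy by matching a discrete symmetry of the input with different symmetries of the output, in the spirit of Palais (1979). They leave stability undecided and do not study the effect of raising the dimension. We use their idea to produce candidates, and we do not rely on their conjectures.

Two further ingredients have precedents. Antipodal pairs of basis vectors were used by O'Carroll et al. (2022) to give spurious minima for the Burer–Monteiro method. In that setting the cost matrix can be designed freely, whereas here the loss is prescribed and the data must be exactly embeddable. The Reed–Solomon graph in Section 5.2 follows Karthik and Manurangsi (2019), who used such graphs to study the closest pair problem.

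## 2 Energetic models

### 2.1 Pairwise energies

Given data $x_1,\dots,x_n\in\mathbb R^\ell$ and an embedding $z_1,\dots,z_n\in\mathbb R^k$, write
$$v_{ij}=|x_i-x_j|^2,\qquad u_{ij}(z)=|z_i-z_j|^2 .$$
A *pairwise energy* and its *stiffness* are
$$E(z)=\sum_{i<j}\phi(u_{ij}(z),v_{ij}),\qquad W(v)=\partial_u^2\phi(v,v).$$

**Example 1 (Stresses).** The squared stress has $\phi=(u-v)^2$. The choice $\phi=v^{-a/2}(\sqrt u-\sqrt v)^2$ gives the energies of Kruskal (1964), Sammon (1969) and Kamada and Kawai (1989), for $a=0,1,2$ respectively.

**Example 2 (UMAP).** With $K(u)=(1+u)^{-1}$, the cross-entropy of McInnes et al. (2018) has
$$\phi=K(v)\log\frac{K(v)}{K(u)}+(1-K(v))\log\frac{1-K(v)}{1-K(u)} .$$

### 2.2 Normalized energies

Symmetric SNE and t-SNE (van der Maaten and Hinton, 2008) minimize $\mathrm{KL}(P\|Q)$ with $Q_{ij}\propto K(u_{ij})$. Their kernels are $K(u)=e^{-u}$ and $K(u)=(1+u)^{-1}$, respectively. We take $P_{ij}\propto K(v_{ij})$. Here, as in Example 2, the input affinities are computed with the output kernel rather than by calibrating bandwidths. This is what it means for the affinities to have a perfect embedding in $\mathbb R^\ell$.

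Let $\psi(s)=e^s-1-s$, and define
$$L(z,\lambda)=\sum_{i<j}K(v_{ij})\,\psi\Big(\lambda+\log\frac{K(u_{ij}(z))}{K(v_{ij})}\Big),\qquad E(z)=\min_{\lambda\in\mathbb R}L(z,\lambda).$$
The minimum is attained at $e^\lambda=\sum K(v_{ij})/\sum K(u_{ij})$, which gives $E=\big(\sum K(v_{ij})\big)\,\mathrm{KL}(P\|Q)$. We call these two choices of $E$ the *normalized energies*. For them, $\phi$ denotes the summand of $L$ at $\lambda=0$, so that $W=(K')^2/K$.

| Energy | $W(v)$, up to a constant | $\varrho=\inf_v W(2v)/W(v)$ | $2-2\varrho$ |
|---|---|---|---|
| Squared stress | $1$ | $1$ | $0$ |
| Kruskal | $v^{-1}$ | $1/2$ | $1$ |
| Sammon | $v^{-3/2}$ | $2^{-3/2}$ | $2-2^{-1/2}$ |
| Kamada–Kawai | $v^{-2}$ | $1/4$ | $3/2$ |
| UMAP | $v^{-1}(1+v)^{-2}$ | $1/8$ | $7/4$ |
| t-SNE | $(1+v)^{-3}$ | $1/8$ | $7/4$ |
| Symmetric SNE | $e^{-v}$ | $0$ | $2$ |

### 2.3 Assumptions

Throughout, $E$ is a pairwise or normalized energy for which the following hold.

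**(I)** The function $\phi:[0,\infty)\times(0,\infty)\to[0,\infty]$ is continuous and vanishes exactly when $u=v$. It tends to infinity as $u\to\infty$, locally uniformly in $v$.

**(II)** The function $\phi$ is finite and smooth on $(0,\infty)^2$, and $W>0$.

All the examples above satisfy both assumptions. For Kruskal's stress and the normalized energies, (I) also holds at $v=0$, and for these we allow repeated data points.

We will prove somewhat more than the existence of local minima. A **trap** in dimension $k$ is a closed set $\mathcal N\subseteq(\mathbb R^k)^n$, invariant under isometries of $\mathbb R^k$, on which $E$ attains its minimum and
$$0<\min_{\mathcal N}E<\inf_{\partial\mathcal N}E .$$
If $k\ge\ell$, a minimizer over a trap is a spurious local minimizer. Moreover, every continuous path from it to a global minimizer must pass through higher energy.

## 3 Anchors and a reduced energy

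Split the index set into a *core* $I$ and a nonempty set of *anchors* $A$. Define
$$\mathcal M=\{w\in(\mathbb R^k)^{I\cup A}: u_{ij}(w)=v_{ij}\text{ whenever }i\in A\text{ or }j\in A\},$$
and let $E_I(w)$ be the sum of $\phi(u_{ij}(w),v_{ij})$ over pairs in $I$. Given $z\in\mathcal M$, put
$$\Delta(w)=\max_{i,j\in I}|u_{ij}(w)-u_{ij}(z)| .$$
We say that $z$ is a **pinned trap** if $E_I(z)<\infty$ and, for some $\varepsilon>0$,
$$\max_{i,j\in I}|v_{ij}-u_{ij}(z)|>\varepsilon,\qquad E_I(w)>E_I(z)\ \text{ for all }w\in\mathcal M\text{ with }\Delta(w)=\varepsilon. \tag{3.1}$$

Such inequalities can be checked by the usual second-order test. Recall that an *infinitesimal rigid motion* is a perturbation $y_i=\Omega z_i+c$ with $\Omega$ skew-symmetric.

**Lemma 1.**

*(a) Let $z\in\mathcal M$ be a critical point of $E_I$ in $(\mathbb R^k)^{I\cup A}$, near which $E_I$ is smooth. Suppose that the second variation is positive on every perturbation which preserves the distances involving $A$ to first order and is not an infinitesimal rigid motion. Then $E_I(w)>E_I(z)$ for all $w\in\mathcal M$ with $\Delta(w)$ positive and small.*

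*(b) Let $H$ be a smooth, $O(m)$-invariant function on $(\mathbb S^{m-1})^I$ with a critical point $\sigma$. Suppose that the second variation is positive on every tangent vector not of the form $(\Omega\sigma_i)_i$ with $\Omega$ skew-symmetric. Then $H(\sigma')>H(\sigma)$ whenever the Gram matrix of $\sigma'$ is close to, but different from, that of $\sigma$.*

*Proof.* If (a) fails, there are $w^\nu\in\mathcal M$ with $0<\Delta(w^\nu)\to0$ and $E_I(w^\nu)\le E_I(z)$. Replace $w^\nu$ by its congruent copy nearest to $z$. All distances converge, so $w^\nu\to z$. Also, $w^\nu-z$ is orthogonal to the infinitesimal rigid motions at $z$. Any limit point of $(w^\nu-z)/|w^\nu-z|$ is therefore a unit vector which is orthogonal to those motions and satisfies the linearized constraints. By Taylor's formula it has non-positive second variation, a contradiction. Part (b) follows in the same way, aligning by $O(m)$. ∎

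The next result removes the constraints by repeating the anchors.

**Proposition 2.** *Suppose that data $x$ in $\mathbb R^{\ell_0}$ admit a pinned trap $z$ in dimension $k$. If $E$ does not allow repeated data points, suppose also that the $x_i$ are distinct and $|A|\ge2$. Then, for every $\ell\ge\ell_0$ and all large $N$, there is a nonempty open set of data in $(\mathbb R^\ell)^{|I|+N|A|}$ for which $\mathcal N=\{\Delta\le\varepsilon\}$ is a trap. Finitely many pinned traps for the same $x$ can be treated simultaneously.*

*Proof.* We begin with pairwise energies. Form $x^N$ and $z^N$ by taking the core together with $N$ copies of the anchor set.

If repeated points are not allowed, move each copy of an anchor $x_o$ to $(1-s)x_o+sx_{o'}$, where $o'$ is another anchor. Choose the numbers $s\in(0,1/N)$ so that all points become distinct, and make the same moves in $z^N$. The identity
$$|(1-s)a+sa'-y|^2=(1-s)|a-y|^2+s|a'-y|^2-s(1-s)|a-a'|^2$$
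shows that distances involving anchors still agree in $x^N$ and $z^N$. Hence $E(z^N)=E_I(z)$.

We claim that, for large $N$,
$$E(w)>E_I(z)\quad\text{whenever }\Delta(w)=\varepsilon. \tag{3.2}$$
Suppose instead that $w^N$ violates this for arbitrarily large $N$. For at least one of the $N$ copies of $A$, the terms within that copy and between that copy and the core sum to at most $E_I(z)/N$. Retain only that copy and the core. By (I), after translating and passing to a subsequence, these configurations converge to some $w\in\mathcal M$. It has $\Delta(w)=\varepsilon$ and $E_I(w)\le E_I(z)$, which contradicts (3.1).

By (I), sublevel sets of $E$ are compact modulo translations. Thus $E$ attains its minimum on $\mathcal N$, and (3.2) gives $\inf_{\partial\mathcal N}E>E(z^N)$. The minimum is positive by the first inequality in (3.1). So $\mathcal N$ is a trap.

For a normalized energy we use exact copies, and have $E(z^N)\le L(z^N,0)=E_I(z)$. The proof of (3.2) carries over once we show that $L(w^N,\lambda_N)\le E_I(z)$ forces $\lambda_N\to0$.

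By averaging, there are $k+2$ copies of one anchor whose mutual terms in $L$ tend to zero. Each squared distance $u$ among them satisfies
$$\lambda_N+\log K(u)\to\log K(0).$$
Suppose that the largest of these distances stays away from zero along a subsequence. Then, for either kernel, all their ratios tend to one. Rescaling produces $k+2$ distinct equidistant points in $\mathbb R^k$, which is impossible. Hence $u\to0$ and $\lambda_N\to0$.

The same argument shows that $L(w,\lambda)=0$ forces $\lambda=0$, so $E$ has no zero in $\mathcal N$. For compactness, note that on $\mathcal N$ a bound on a single core term bounds $\lambda$. The remaining terms then bound all distances. So $\mathcal N$ is again a trap.

Finally, fix $N$ and regard $x^N$ as data in $\mathbb R^\ell$. The compactness above is locally uniform in the data, and the energy is jointly continuous. Both strict inequalities in the definition of a trap therefore persist for nearby data. Since $x^N$ does not depend on $z$, the last assertion follows as well. ∎

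We will mostly use anchors which span a subspace. They fix the projection of each core point onto that subspace, together with its distance from the subspace. Each core point can then move only on a sphere.

**Lemma 3.** *Let $p_i\in\mathbb R^b$, $i\in I$, be distinct, and let $\tau_i\in\mathbb R^{m_0}$ be unit vectors. On $(\mathbb S^{m-1})^I$ define*
$$H(\sigma)=\sum_{i<j}W(|p_i-p_j|^2)\big(\langle\sigma_i,\sigma_j\rangle-\langle\tau_i,\tau_j\rangle\big)^2. \tag{3.3}$$
*Write $D(\sigma',\sigma)=\max_{i,j}|\langle\sigma_i',\sigma_j'\rangle-\langle\sigma_i,\sigma_j\rangle|$. Suppose that, for some $\sigma$ and $\varepsilon>0$, we have $D(\tau,\sigma)>\varepsilon$, and $H(\sigma')>H(\sigma)$ whenever $D(\sigma',\sigma)=\varepsilon$.*

*Take an affine basis of $\mathbb R^b\times\{0\}$ as anchors. Then, for all small $\eta>0$, the points $z_i=(p_i,\eta\sigma_i)\in\mathbb R^{b+m}$ give a pinned trap for the data $x_i=(p_i,\eta\tau_i)\in\mathbb R^{b+m_0}$.*

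*Proof.* Every $w\in\mathcal M$ is congruent to a configuration with the given anchors and with $w_i=(p_i,\eta\sigma_i')$, $|\sigma_i'|=1$. For this configuration,
$$\Delta(w)=2\eta^2D(\sigma',\sigma),\qquad u_{ij}(w)-v_{ij}=2\eta^2\big(\langle\tau_i,\tau_j\rangle-\langle\sigma_i',\sigma_j'\rangle\big).$$
By (I), (II) and Taylor's formula, $E_I(w)=2\eta^4H(\sigma')+O(\eta^6)$, uniformly in $\sigma'$. The set $\{\sigma':D(\sigma',\sigma)=\varepsilon\}$ is compact. Hence (3.1) holds for small $\eta$, with $2\eta^2\varepsilon$ in place of $\varepsilon$. ∎

## 4 Symmetry invariant embeddings

### 4.1 Symmetry pairs

We use a finite version of the notion in Haridas and Murray (2026). A *symmetry pair* $(g,\Gamma)$ consists of a permutation $g$ of the indices which preserves the energy, and an orthogonal map $\Gamma$ of the embedding space. An embedding is *invariant* if $z_{g(i)}=\Gamma z_i$ for all $i$. Differentiating the invariance of the energy shows that, at such an embedding,
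$$\nabla_{g(i)}E=\Gamma\,\nabla_iE. \tag{4.1}$$
In particular, if $g$ fixes $i$, then the force on $z_i$ is fixed by $\Gamma$. The same holds for $E_I$ and for energies of the form (3.3).

**Example 3 (A twisted pair).** Suppose that two data points coincide. The permutation exchanging them acts trivially on the data. We may nevertheless pair it with a reflection, and place the two points at $\pm e$. The embedding then occupies a direction which the data do not. This is how we fill the extra dimensions, so that they are no longer available as escape routes.

### 4.2 A twisted square

Our first application uses a single twisted pair.

**Theorem 4.** *For every $\ell\ge2$ there are $n$ and a nonempty open set of data in $(\mathbb R^\ell)^n$ for which Kruskal's stress has a trap in dimension $\ell+1$.*

*Proof.* Set
$$a=\tfrac{7\sqrt5}{16},\qquad b=\sqrt{(21/4)^2-a^2},\qquad c=\frac{1+b^2-a^2}{2b},\qquad h=\sqrt{202+a^2+c^2}.$$
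The core consists of fourteen points in four groups. In the table below, the last $\ell-2$ coordinates are zero.

| Group | Size | Data | Embedding |
|---|---|---|---|
| $P_\pm$ | 4 each | $(\pm a,0)$ | $(\pm\sqrt5,0,0)$ |
| $Q_\pm$ | 3 each | $(0,b)$ | $(0,\pm2,0)$ |
| anchor $O$ | 1 | $(16,c)$ | $(7,0,h)$ |

The remaining anchors are $O+e$, where $e$ ranges over the last $\ell-2$ coordinate vectors. In both the data and the embedding,
$$|O-P_\pm|^2=256+a^2+c^2\mp14\sqrt5,\qquad |O-Q_\pm|^2=255+a^2+c^2 .$$
Hence the embedding $z$ lies in $\mathcal M$. Its core distances differ from those of the data. By Proposition 2, it remains to verify the hypotheses of Lemma 1(a).

*First variation.* Let $\omega_{ij}=\sqrt{v_{ij}/u_{ij}}$, with $\omega_{ij}=0$ if $v_{ij}=0$. It equals $7/16$ between $P_+$ and $P_-$, equals $7/4$ between a $P$ and a $Q$, and vanishes on all other core pairs. The terms with $v_{ij}=0$ are quadratic, so $E_I$ is smooth near $z$, and
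$$\tfrac12\nabla_iE_I=\sum_j(1-\omega_{ij})(z_i-z_j).$$
Exchanging $P_\pm$, or $Q_\pm$, forms a symmetry pair with the corresponding coordinate reflection. By (4.1), each force is a multiple of $z_i$. The multiples are $2(4\cdot\frac9{16}-3\cdot\frac34)=0$ at $P_\pm$ and $2(3-4\cdot\frac34)=0$ at $Q_\pm$. So $z$ is critical.

*Second variation.* Let $n_{ij}$ be the unit vector along $z_i-z_j$. The second-order term of $E_I(z+y)$ is
$$\mathcal Q(y)=\sum_{i<j}\Big[(1-\omega_{ij})|y_i-y_j|^2+\omega_{ij}\langle n_{ij},y_i-y_j\rangle^2\Big].$$
Let $y$ preserve the anchor distances to first order. Write each $y_i$ as the mean over its group plus a deviation $y_i'$. The means and deviations decouple in $\mathcal Q$.

A deviation at $P_\pm$ contributes at least $(4+4\cdot\frac9{16}-6\cdot\frac34)|y'|^2=\frac74|y'|^2$. At $Q_\pm$ the coefficient of $|y'|^2$ is $3+3-8\cdot\frac34=0$, and the contribution is $\frac{14}9\big(5(y'_1)^2+4(y'_2)^2\big)$, where subscripts now denote coordinates. The constraints make $y'$ orthogonal to $Q_\pm-O$ and to each $Q_\pm-O-e$, so $y'_1=y'_2=0$ forces $y'=0$. Thus every nonzero deviation contributes a positive amount.

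After subtracting a translation, the means are $\mu\pm\alpha$ at $P_\pm$ and $\pm\gamma$ at $Q_\pm$. Put
$$S=\sqrt5\alpha_1+2\gamma_2,\qquad S'=\sqrt5\gamma_1+2\alpha_2 .$$
The terms with coefficient $1-\omega_{ij}$ sum to
$$36|\alpha|^2+36|\gamma|^2-36(|\mu|^2+|\alpha|^2+|\gamma|^2)=-36|\mu|^2,$$
and the terms with coefficient $\omega_{ij}$ sum to
$$28\alpha_1^2+\tfrac{28}3\big(5\mu_1^2+4\mu_2^2+S^2+S'^2\big).$$

Now average the constraints $\langle z_i-O,y_i-y_O\rangle=0$ over each group. Add those for $P_\pm$ and subtract those for $Q_\pm$. The vector $y_O$ cancels, leaving
$$\langle O,\mu\rangle=\sqrt5\alpha_1-2\gamma_2.$$
The same identity holds for each $O+e$. Hence $\mu_j=0$ for $j\ge4$, and $h\mu_3=2\sqrt5\alpha_1-S-7\mu_1$.

Let $\Pi=28\alpha_1^2+\frac{28}3S^2+\frac{32}3\mu_1^2$. The Cauchy–Schwarz inequality gives
$$202\,\mu_3^2\le h^2\mu_3^2\le\Big(\frac{20}{28}+\frac3{28}+\frac{147}{32}\Big)\Pi\le\frac{11}2\,\Pi .$$
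The means therefore contribute
$$\Pi+\tfrac43\mu_2^2+\tfrac{28}3S'^2-36\mu_3^2\ \ge\ \tfrac{4}{202}\Pi+\tfrac43\mu_2^2+\tfrac{28}3S'^2 .$$

If $\mathcal Q(y)\le0$, it follows that all deviations vanish, $\mu=0$, and $\alpha_1=S=S'=0$. Then $y$ preserves to first order all distances among $P_+,P_-,Q_+$ and the anchors. These points form an affine basis of $\mathbb R^{\ell+1}$, so $y$ agrees on them with an infinitesimal rigid motion. Since $\mu=0$, it also agrees with that motion at $Q_-=P_++P_--Q_+$. ∎

### 4.3 Twisted cross-polytopes

To fill many dimensions we twist many pairs at once. Each pair would like to close up by swinging through the directions occupied by the other points. We place the two members of a pair farther from each other than from everything else, so that their attraction is weak in comparison with the resistance they meet.

Fix integers $q>2h\ge2$ and let $\Lambda=q/(2h)>1$. The unit vectors
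$$h^{-1/2}\big(\cos(2\pi j\alpha/q),\ \sin(2\pi j\alpha/q)\big)_{j=1}^h\in\mathbb R^{2h},\qquad\alpha=1,\dots,q,$$
form a tight frame: the sum of their outer products is $\Lambda$ times the identity.

Take $B$ *blocks*, each a copy of this frame, in mutually orthogonal subspaces of $\mathbb R^{2hB}$. Call the resulting vectors $\tau_a$, for $a=1,\dots,qB$. Their Gram matrix $G$ has norm $\Lambda$. The core consists of the indices $(a,\pm)$, with $\tau_{a,\pm}=\tau_a$.

Given a set $J$ of blocks, called *twisted*, define $\sigma^J$ as follows. The blocks again occupy mutually orthogonal subspaces.

- An untwisted block occupies $\mathbb R^{2h}$, with $\sigma^J_{a,\pm}=\tau_a$.
- A twisted block occupies $\mathbb R^q$, with $\sigma^J_{a,\pm}=\pm e_a$ for an orthonormal basis $(e_a)$.

These vectors span a space of dimension $m=2hB+|J|(q-2h)$.

**Proposition 5.** *Let $H$ be as in (3.3), with weights that equal $\varrho_0>0$ between $(a,+)$ and $(a,-)$, equal $1$ for all other pairs within a block, and are at least $1-\kappa$ between blocks, where $\kappa\ge0$. If*
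$$\Lambda+2\varrho_0<2-\kappa,$$
*then every $\sigma^J$ satisfies the hypotheses of Lemma 1(b).*

*Proof.* Write $\sigma=\sigma^J$. The residual $\langle\sigma_i,\sigma_j\rangle-\langle\tau_i,\tau_j\rangle$ vanishes unless $i$ and $j$ lie in the same twisted block. So only the internal energies of the twisted blocks contribute to the gradient, and each produces forces in its own subspace.

For the internal energy of such a block, the exchange of $(a,\pm)$ and the reflection $e_a\mapsto-e_a$ form a symmetry pair. By (4.1), the force on $(c,\pm)$ is orthogonal to $e_a$ for every $a\ne c$. It is therefore normal to the sphere, and $\sigma$ is critical.

Let $\zeta$ be a tangent vector, and put $T_{ij}=\langle\sigma_i,\zeta_j\rangle+\langle\zeta_i,\sigma_j\rangle$. Along geodesics with velocity $\zeta$, the inner products are
$$\langle\sigma_i,\sigma_j\rangle+tT_{ij}+t^2\Big(\langle\zeta_i,\zeta_j\rangle-\tfrac12\langle\sigma_i,\sigma_j\rangle\big(|\zeta_i|^2+|\zeta_j|^2\big)\Big)+O(t^3).$$
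For twisted $a$, write $\zeta_{a,\pm}=\xi_a\pm\chi_a$ and let $F=\sum_a|\xi_a|^2$. Tangency gives $\xi_a\perp e_a$.

The residual is $-2$ between $(a,+)$ and $(a,-)$, and it is $-G_{ac}$ between $(a,\pm)$ and $(c,\pm)$. Denoting the weights by $W_{ij}$, the coefficient of $t^2$ in $H$ is
$$
\begin{aligned}
H_2&=\sum_{i<j}W_{ij}T_{ij}^2-4\sum_{a\ne c\text{ twisted}}G_{ac}\langle\xi_a,\xi_c\rangle-8\varrho_0F\\
&\ge\sum_{i<j}W_{ij}T_{ij}^2-4(\Lambda-1+2\varrho_0)F .
\end{aligned}\tag{4.2}
$$

Let $\Sigma$ be the sum of $T_{ij}^2$ over all pairs other than the pairs $\{(a,+),(a,-)\}$. We claim that $\Sigma\ge4F$.

If $a\ne c$ are both twisted, then for signs $s,s'$,
$$T_{(a,s),(c,s')}=s\langle e_a,\xi_c\rangle+s'\langle e_c,\xi_a\rangle+ss'\big(\langle e_a,\chi_c\rangle+\langle e_c,\chi_a\rangle\big).$$
The four squares sum to at least $4\langle e_a,\xi_c\rangle^2+4\langle e_c,\xi_a\rangle^2$.

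If $a$ is twisted and $c$ is not, the part of $T_{(a,s),(c,s')}$ which is even in $s$ is $\langle\tau_c,\xi_a\rangle$. The four squares then sum to at least $4\langle\tau_c,\xi_a\rangle^2$.

Since $\xi_a\perp e_a$ and $\Lambda>1$,
$$\sum_{c\ne a\text{ twisted}}\langle e_c,\xi_a\rangle^2+\sum_{c\text{ untwisted}}\langle\tau_c,\xi_a\rangle^2\ \ge\ |\xi_a|^2 ,$$
which proves the claim.

Substituting into (4.2),
$$H_2\ge(2-\kappa-\Lambda-2\varrho_0)\,\Sigma+\varrho_0\sum_aT_{(a,+),(a,-)}^2 .$$
Thus $H_2>0$ unless every $T_{ij}$ vanishes. In that case, because the $\sigma_i$ span $\mathbb R^m$, any linear relation among the $\sigma_i$ also holds among the $\zeta_i$. Hence $\zeta_i=\Omega\sigma_i$ for a linear map $\Omega$, and $T=0$ makes $\Omega$ skew-symmetric. ∎

## 5 Failure of dimension relaxation

### 5.1 A proportional number of extra dimensions

It remains to realize the weights of Proposition 5 by actual distances. The base points $p_i$ of Lemma 3 can do so in a number of dimensions which is only logarithmic in $B$. This gives the first main result.

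**Theorem 6.** *Suppose that $\varrho=\inf_vW(2v)/W(v)<1/2$, and let $1<r<2-2\varrho$. There is $c>0$ such that the following holds for all large $k$ and every $\ell$ with $k/r\le\ell\le k$. For some $n$, there is a nonempty open set of data in $(\mathbb R^\ell)^n$ for which $E$ has at least $2^{ck}$ disjoint traps in dimension $k$.*

*In particular, this applies with any $1<r<2-2^{-1/2}$ for Sammon's energy, any $1<r<3/2$ for Kamada–Kawai, and any $1<r<7/4$ for UMAP and t-SNE.*

*Proof.* Choose $v_0$ so that $\varrho_0=W(2v_0)/W(v_0)$ satisfies $r<2-2\varrho_0$. Then choose $q,h$ and $\kappa,\gamma\in(0,1)$ such that, with $\Lambda=q/(2h)$,
$$r<1+(1-\gamma)(\Lambda-1),\qquad\Lambda+2\varrho_0<2-\kappa .$$
By continuity there is $\theta\in(0,1)$ such that $W(v)\ge(1-\kappa)W(v_0)$ whenever $|v-v_0|\le\theta v_0$.

There are unit vectors $n_1,\dots,n_B$ in dimension $O(\theta^{-2}\log B)$ whose pairwise inner products are at most $\theta$ in absolute value. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality.

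If $a$ is the $\alpha$-th member of block $\beta$, set
$$p_{a,\pm}=\pm\sqrt{v_0/2}\ \,n_\beta\otimes e_\alpha ,$$
where $e_1,\dots,e_q$ is the standard basis of $\mathbb R^q$. The squared distance is $2v_0$ between $(a,+)$ and $(a,-)$. It is $v_0$ for other pairs within a block, and within $\theta v_0$ of $v_0$ between blocks. After division by $W(v_0)$, the weights in (3.3) satisfy the hypotheses of Proposition 5.

Let $J$ range over the sets of $j=\lfloor(1-\gamma)B\rfloor$ blocks. We have $D(\tau,\sigma^J)=2$, and $D(\sigma^J,\sigma^{J'})=2$ for $J\ne J'$. Proposition 5 and Lemma 1(b) allow us to apply Lemma 3 to all these configurations, with a common $\varepsilon<1$ and a common $\eta$. Proposition 2 then yields $\binom Bj$ disjoint traps, for an open set of data, whenever
$$k=b+2hB+j(q-2h),\qquad\ell\ge\ell_0:=b+2hB .$$
Here $b$ is any dimension large enough to contain the base points.

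Given $k$, take $B$ as large as possible and pad the base with zero coordinates to obtain equality. Then $b=O(\log k)$, and so
$$k/\ell_0\to1+(1-\gamma)(\Lambda-1)>r .$$
Since $B$ is asymptotically proportional to $k$, we have $\binom Bj\ge2^{ck}$ for some $c>0$. ∎

### 5.2 Rapidly decaying stiffness

When $W$ decays rapidly, distant pairs can be made negligible in comparison with near ones. It is then enough to find a second embedding which is exact and rigid on the near pairs. We obtain one from a graph with two very different colorings. This last construction uses the reduction of Section 3, but replaces symmetry by a random choice.

Let $q$ be an odd prime and $t=(q-1)/2$. Let $V$ be the set of polynomials of degree at most $t$ over $\mathbb F_q$, and let $S\subset V$ consist of the nonzero polynomials with $t$ distinct roots. Call $f$ and $f'$ *adjacent* if $f-f'\in S$. We record three facts.

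- Adjacent polynomials agree at exactly $t$ points and have different coefficients of $X^t$. All other distinct pairs agree at fewer than $t$ points.
- The degree of the graph is $|S|=(q-1)\binom qt\ge2^{q-1}$.
- The set $S$ is closed under nonzero scalars and spans $V$, by Lagrange interpolation. So the graph is connected, and $S\subseteq S+S$ because $s=2s-s$.

**Lemma 7.** *If $q$ is large and $2\le m\le2^{q/6}$, there is a surjection $c:V\to\{1,\dots,m\}$ such that, for any two distinct colors, the bipartite graph of edges between their color classes is connected.*

*Proof.* Color the vertices independently and uniformly.

Suppose that $f\ne f'$ and $f'-f\in S+S+S+S$. A shortest walk of even length from $f$ to $f'$ has length two or four. It has no repeated vertex, since a repetition would give a walk of length one or two, and $S\subseteq S+S$. At least $|S|/25$ of its translates by elements of $S$ are pairwise disjoint.

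Fix colors $i\ne j$. Each translate is colored alternately $j,i,\dots,j$ with probability at least $m^{-5}$. The probability that none of them is colored in this way is at most
$$\exp(-|S|m^{-5}/25)\le\exp(-2^{q/6}/50).$$
The same bound holds for the probability that a given vertex has no neighbor of a given color. There are at most $2|V|^2m^2=\exp(O(q\log q))$ such events. For large $q$ we may therefore fix a coloring which avoids all of them.

If $f$ and $f'$ as above both have color $i$, the alternating translate joins them in the bipartite graph on colors $i$ and $j$. Now take any two vertices of color $i$ and a path between them in $V$. Replace each interior vertex by one of its neighbors of color $i$. Consecutive vertices of the new sequence differ by a sum of at most three elements of $S$. Hence they are equal, or differ by a sum of exactly four and are joined as above. Finally, every vertex of color $j$ has a neighbor of color $i$. ∎

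We can now give the second main result.

**Theorem 8.** *Suppose that $W(sv)/W(v)\to0$ as $v\to\infty$, for every $s>1$. Let $k$ be large and let $200(\log_2k)^2\le\ell\le k$. Then, for some $n$, there is a nonempty open set of data in $(\mathbb R^\ell)^n$ for which $E$ has a trap in dimension $k$.*

*In particular, this applies to symmetric SNE and to the Gaussian-weighted stress $\phi=e^{-v}(\sqrt u-\sqrt v)^2$.*

*Proof.* By Bertrand's postulate, choose a prime $q$ between $6\log_2k$ and $12\log_2k+2$. Put $b=q^2+2(q-1)$ and $m=k-b$. For large $k$ we have $q<m\le2^{q/6}$ and $b+q\le\ell$.

Let $c$ be the coloring from Lemma 7, and let $a(f)$ be the coefficient of $X^t$ in $f$. The core is $V$, with
$$\tau_f=e_{a(f)}\in\mathbb R^q,\qquad\sigma_f=e_{c(f)}\in\mathbb R^m .$$
The two Gram matrices have entries in $\{0,1\}$ and different ranks, so $D(\tau,\sigma)=1$.

Call a pair *near* if it is adjacent and has two different colors, and *far* otherwise. We choose base points which reflect this distinction. Let $\mathbf 1_f\in\mathbb R^{q\times q}$ be the indicator of the graph of $f$. Let $s_a\in\mathbb R^{q-1}$, $a\in\mathbb F_q$, be unit vectors with pairwise inner products $-1/(q-1)$. With $\vartheta_f=2\pi c(f)/m$ and $R>0$, set
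$$p_f=R\Big(\mathbf 1_f,\ \tfrac12\,s_{a(f)}\otimes(\cos\vartheta_f,\sin\vartheta_f)\Big)\in\mathbb R^b .$$
For adjacent pairs,
$$R^{-2}|p_f-p_{f'}|^2=2(q-t)+\frac12+\frac{\cos(\vartheta_f-\vartheta_{f'})}{2(q-1)},$$
whereas for all other pairs this quantity is at least $2(q-t)+2$. Thus every near pair is strictly closer than every far pair. Let $W_{\rm near}$ be the smallest weight of a near pair in (3.3), and $W_{\rm far}$ the largest weight of a far pair. By hypothesis, $W_{\rm far}/W_{\rm near}\to0$ as $R\to\infty$.

Next consider
$$H_0(\sigma')=\sum_{\text{near}}\langle\sigma_f',\sigma_{f'}'\rangle^2,$$
which vanishes at $\sigma$. Suppose that a tangent vector $\zeta$ has zero second variation. Then
$$\langle\zeta_f,e_j\rangle+\langle\zeta_{f'},e_i\rangle=0$$
for every edge with $c(f)=i\ne j=c(f')$. By Lemma 7, $\langle\zeta_f,e_j\rangle$ takes a constant value $\Omega_{ji}$ on the color class $i$, and $\Omega_{ji}=-\Omega_{ij}$. Setting $\Omega_{ii}=0$, we obtain $\zeta_f=\Omega\sigma_f$.

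Lemma 1(b) and compactness now give $\varepsilon\in(0,1)$ and $\delta>0$, independent of $R$, such that $H_0(\sigma')\ge\delta$ whenever $D(\sigma',\sigma)=\varepsilon$. On near pairs both $\langle\tau_f,\tau_{f'}\rangle$ and $\langle\sigma_f,\sigma_{f'}\rangle$ vanish. For such $\sigma'$ and large $R$, therefore,
$$H(\sigma')\ge\delta\,W_{\rm near}>|V|^2\,W_{\rm far}\ge H(\sigma).$$
Lemma 3 gives a pinned trap in dimension $b+m=k$, for data in $\mathbb R^{b+q}$. Proposition 2 completes the proof. ∎
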